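\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Linear Queries Under Multiparty Differential Privacy:\\
The Optimal Space--Error Trade-off for Every Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory $k$ parties need in order to answer linear queries over their streams under multiparty differential privacy (MDP). Without privacy they need none, since they can forward every item. With privacy, $N$ items in total and $S$ bits per party, we show that the optimal per-query error for any workload $W$ is
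\[
\gamma_2(W)\,\sqrt{k}/\eps\;+\;\gamma_2^{(S)}(W)\,\sqrt{N/(\eps S)},
\]
up to polylogarithmic factors in the error and in $S$. Here $\gamma_2$ is the factorization norm, and $\gamma_2^{(S)}(W)$ is the distance in this norm from $W$ to the matrices of rank at most $S$. This holds for unbiased protocols, and for all protocols on sufficiently long streams. For the total squared error we give a characterization by Kolmogorov widths that needs neither condition. Our protocols are one-way and satisfy pure privacy. The lower bounds allow approximate privacy, unlimited interaction and unlimited public storage. For frequency estimation, one-way functions suffice to beat the trade-off against efficient adversaries, and infinitely-often one-way functions are necessary.
\end{abstract}

\section{Introduction}
Suppose that $k$ parties each observe a stream of sensitive items, and that an untrusted aggregator wants to monitor statistics of the combined data. The parties may be routers, phones or secure processors, which have little protected memory, while the aggregator has plenty of storage. If privacy is not a concern, this imbalance is harmless: the parties forward their items and the aggregator does the work. Under differential privacy, anything that leaves a party must first be perturbed. A party with a large memory can combine many items before it adds noise. A party with a small memory seems forced to add noise again and again.

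Huang, Qiu, Yi and Cormode~\cite{hqyc} studied frequency estimation in this setting. Their main message is that when privacy is combined with a resource constraint, the error is governed by whichever of the two is stricter. We ask what happens when the resource is the parties' own memory, and we answer the question for every workload of linear queries. The two constraints turn out to interact. Limited memory costs nothing by itself, yet it can raise the cost of privacy by a polynomial factor. The size of this effect is governed by how far the workload is from having low rank.

\subsection{Problem Formulation}
\subsubsection{Multiparty Differential Privacy with Bounded Space}
We use the synchronous streaming model of~\cite{hqyc}. In each of $n$ time steps, each party receives one item from $\{0,1,\dots,u\}$, where $0$ is a dummy item. Let $N=kn$ and $[u]=\{1,\dots,u\}$. During a step, the parties and the aggregator may write any finite number of messages on a \emph{blackboard}. The \emph{transcript} $\Pi$ consists of the public random string, all messages, and the aggregator's answers.

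\begin{definition}[Multiparty Differential Privacy \cite{bno,vadhan}]
A protocol is $(\eps,\delta)$-MDP if the following holds for every party $i$. Let $V$ and $V'$ be the joint views of the aggregator and all other parties on two inputs that differ in one item of party $i$. Then $\Pr[V\in T]\le e^{\eps}\Pr[V'\in T]+\delta$ for every event $T$. When $\delta=0$ we write $\eps$-MDP.
\end{definition}

\begin{definition}[Space]
A protocol uses space $S\ge1$ if each party starts in a fixed state and carries at most $S$ bits from one time step to the next.
\end{definition}

Nothing else is charged. A party may consult the clock and the whole blackboard, toss fresh private coins, and compute without limit within a step. Private coins that it wants to use in a later step must be kept in its state. The aggregator is unrestricted. Thus $S$ measures only the \emph{secret} memory.

Our lower bounds hold in this model against passive adversaries. Our protocols are \emph{one-way}: the parties send messages and read only the public random string. They therefore remain private against active adversaries.

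\subsubsection{Linear Queries}
A \emph{workload} is a matrix $W\in\R^{m\times u}$ with columns $w_1,\dots,w_u$. Let $x^{(t)}\in\mathbb N^u$ count the non-dummy items received by all parties up to time $t$. After step $t$, the aggregator outputs an estimate $\hat y^{(t)}$ of $Wx^{(t)}$. The \emph{total error} and the \emph{per-query error} are the maxima, over all inputs and all $t$, of
\[
\Big(\E\,\|\hat y^{(t)}-Wx^{(t)}\|^2\Big)^{1/2}
\qquad\text{and}\qquad
\max_{i\in[m]}\Big(\E\,(\hat y^{(t)}-Wx^{(t)})_i^2\Big)^{1/2},
\]
respectively. Unmarked vector norms are Euclidean. \emph{Frequency estimation} is the case where $W$ is the identity.

Throughout, $1/n\le\eps\le1$, logarithms are binary, and $\tO$ and $\tilde\Omega$ hide factors polylogarithmic in $n$, $u$ and $m$.

\subsection{Our Results and Prior Work}
Table~\ref{tab} summarizes the results. All of them also hold for sliding windows, with the window length in place of $n$.

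\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Workload & Measure & Optimal error & Condition\\
\hline
any & total & $\Phi(W,S)$, see \eqref{eq:phi} & none\\
any & per-query & $\Psi(W,S)$, see \eqref{eq:psi} & unbiased, or $N\ge4\rank(W)^2/\eps^2$\\
frequencies & per-query & $\sigma$ & $S\le u/8$\\
frequencies & total & $\min\{\sqrt u\,\sigma,\sqrt{N\sigma}\}$ & $S\le u/8$\\
\hline
\end{tabular}
\caption{Optimal error with space $S$, up to polylogarithmic factors in the error and in $S$. Here $\sigma=\sqrt k/\eps+\sqrt{N/(\eps S)}$.}
\label{tab}
\end{table}

\subsubsection{Arbitrary Workloads}
The \emph{Kolmogorov width} $d_r(W)$ is the smallest $d$ such that all columns of $W$ are within distance $d$ of one subspace of dimension at most $r$. Define
\begin{equation}\label{eq:phi}
\Phi(W,S)=\max_{r\ge1}\ d_{r-1}(W)\min\Big\{\sqrt r\,\sigma_r,\ \frac N{\sqrt r}\Big\},
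\qquad
\sigma_r=\frac{\sqrt k}{\eps}+\mathbf 1[r>S]\sqrt{\frac N{\eps S}}.
\end{equation}
Our main result is that $\Phi$ is the optimal total error for every $W$, $k$, $n$ and $S$. A one-way $\eps$-MDP protocol achieves $\tO(\Phi(W,S))$ with space $\tO(S)$ (Theorem~\ref{thm:upper}). Every protocol with space $S$ and $\delta\le 1/(50N^2)$ has error $\Omega(\Phi(W,S'))$, where $S'=O(S\log^2 (2n))$, even if it answers only once, at time $n$ (Theorem~\ref{thm:total}).

The answer for per-query error has a simpler form. Let $\gamma_2(W)$ be the least possible maximum row norm of $R$ over all factorizations $W=RA$ in which the columns of $A$ have norm at most $1$. This is a norm on matrices. Put
\begin{equation}\label{eq:psi}
\Psi(W,S)=\gamma_2(W)\frac{\sqrt k}{\eps}+\gamma_2^{(S)}(W)\sqrt{\frac N{\eps S}},
\qquad
\gamma_2^{(S)}(W)=\min_{\rank (L)\le S}\gamma_2(W-L).
\end{equation}
The quantity $\gamma_2^{(S)}$ is a form of matrix rigidity. We show that $\Psi$ is the optimal per-query error of unbiased $\eps$-MDP protocols, and of all protocols once $N\ge4\rank(W)^2/\eps^2$ (Theorems~\ref{thm:upper} and~\ref{thm:query}).

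Characterizations for every workload were known at the two ends of this range: for a curator with unlimited memory~\cite{ht,ntz,nik15,enu}, and in the non-interactive local model~\cite{enu}. Our formulas describe what lies between. For example, take $k=\eps=1$ and a histogram over a large universe. The optimal total error is $N^{3/4}S^{-1/4}$, which moves from the local rate $N^{3/4}$ to the central rate $N^{1/2}$ as $S$ grows from $1$ to $N$. The exponent of $S$ depends on the workload. If the widths decay as $(r+1)^{-\alpha}$ with $\alpha>1/2$, then for $S\le\eps n$ the error is $\sqrt k/\eps+S^{-\alpha}\sqrt{N/\eps}$.

The main difficulty is the lower bound when the workload has $r\gg S$ significant directions. We must show that the noise level $\sqrt{N/(\eps S)}$ appears in most of them at once. Our tool is a bound on how far a private transcript can move the posterior mean of a party's histogram (Lemma~\ref{lem:key}). Its proof splits this mean into a flat part and a spiky part at every time scale. Flat parts of adjacent intervals are nearly orthogonal. Spiky parts cannot accumulate, because privacy forces the party to pay for them out of its state.

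We do not characterize the per-query error of biased protocols on short streams for general $W$, and we do not treat $\eps>1$. Our protocols send $\tO(1)$ bits per item on average. We do not optimize this cost or, for general $W$, the running time.

\subsubsection{Frequency Estimation}
With space $\tO(S)$, the streaming protocol of Huang et al.~\cite{hqyc} has error $\tO(\sqrt k/\eps+\sqrt k\,n/(\eps S))$, and each party sends only $\tO(S)$ words. They argue space optimality in the case $k=1$, using classical streaming bounds in which the synopsis itself must fit in memory. Those bounds do not apply when the aggregator can store a longer transcript. Indeed, Huang, Yi and Zhang~\cite{hyz} pointed out that in non-private distributed tracking, no space lower bound is possible unless communication is also limited.

Privacy makes such a bound possible. We show that the per-query error is $\Omega(\sqrt k/\eps+\sqrt{N/(\eps S)})$ whatever the communication, and that count sketches attain this up to logarithmic factors (Theorems~\ref{thm:frequp} and~\ref{thm:freqlow}). Compared with~\cite{hqyc}, the extra communication reduces the factor $n/(\eps S)$ to its square root. Reaching the error $\tO(\sqrt k/\eps)$ requires $\tilde\Omega(\min\{u,\eps n\})$ bits per party.

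\subsubsection{Computationally Bounded Adversaries}
Huang et al.\ set aside the computational version of MDP. We show that it changes the picture (Theorem~\ref{thm:owf}). If one-way functions exist, then frequency estimation with error $\tO(\sqrt k/\eps)$ needs only enough space for one key. Conversely, an efficient protocol that beats our lower bound by a suitable constant factor implies infinitely-often one-way functions. For comparison, the separation of computational from statistical privacy for an unrestricted curator in~\cite{gikkm} rests on much stronger assumptions, and the separation for two-party inner products requires key agreement~\cite{hmst}.

\subsection{Other Related Work}
Dinur, Stemmer, Woodruff and Zhou~\cite{dswz} showed under cryptographic assumptions that privacy can increase space complexity. The closest lower bound to ours is that of Epasto, Lyu and Manurangsi~\cite{elm}. They give unconditional separations for \emph{user-level} privacy, where the algorithm must remember which users contribute too often. In our setting each individual contributes a single item, so that obstacle is absent. Dvijotham et al.~\cite{dmpst} study the memory needed to generate correlated noise for continual counting.

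Pan-privacy~\cite{pan} limits how often the internal state may be exposed, whereas we limit its size. Pure pan-privacy against repeated intrusions is equivalent to sequentially interactive local privacy~\cite{ajm}, which corresponds to having no secret state. Sources of specific techniques are credited where we use them.

\section{Preliminaries}

\subsection{Differential Privacy}
A one-way protocol is $\eps$-MDP if each party's messages are $\eps$-differentially private for every value of the public random string. In the other direction, the transcript of any $(\eps,\delta)$-MDP protocol is $(\eps,\delta)$-differentially private. This is the only consequence of privacy that our lower bounds use.

Our hard inputs are made of \emph{slots}. A slot is a run of
\[
g=\lfloor1/\eps\rfloor\ge1/(2\eps)
\]
consecutive steps in which one party receives copies of the same item. Steps left over at the end of a stream carry the dummy item, and belong to the same interval as the last slot whenever we cut the stream. By group privacy, $\Pi$ is $(1,\delta')$-differentially private with respect to the item of one slot, where $\delta'=eg\delta$. As in~\cite{mmprtv}, this limits the posterior of each slot. We write $(z)_+=\max\{z,0\}$.

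\begin{lemma}\label{lem:post}
Let the slots be independent, and let slot $a$ hold an item $X_a$ with distribution $p$. Let $Y$ consist of $\Pi$ and any fixed set of other slots, and let $q$ be the conditional distribution of $X_a$ given $Y$. Then $\E\sum_j(q_j-ep_j)_+\le\delta'$.
\end{lemma}
\begin{proof}
Averaging the privacy guarantee over the other slots and over a replacement for $X_a$ gives $\Pr[Y\in T\mid X_a=j]\le e\Pr[Y\in T]+\delta'$. For $T=\{q_j>ep_j\}$ we get
\[
\E(q_j-ep_j)_+=p_j\big(\Pr[Y\in T\mid X_a=j]-e\Pr[Y\in T]\big)\le p_j\delta'.
\]
Now sum over $j$.
\end{proof}

\subsection{Cutting the Streams}
Let $B$ be an interval of one party's stream. We write $X_B$ for its items, $\partial B$ for the pair of states of that party just before and just after $B$, and $\Pi_{\le B}$ for the transcript up to the end of $B$. The state after step $n$ is never used, so we take it to be constant. Hence $\partial B$ has at most $2S$ bits, and it is constant when $B$ is a whole stream. The next lemma is the usual rectangle property of protocols.

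\begin{lemma}\label{lem:rect}
Cut each stream into intervals, and suppose that the $X_B$ are independent. Given $\Pi$ and all the $\partial B$, they are still independent. Moreover, the conditional distribution of $X_B$ depends only on $(\Pi_{\le B},\partial B)$.
\end{lemma}
\begin{proof}
Fix the public random string. For fixed inputs, the probability of a given transcript and given boundary states is a product. One factor belongs to the aggregator and involves no input. Each interval $B$ contributes another: the probability that its party, started in the first state of $\partial B$ and shown $X_B$ and the others' messages, writes its own messages and ends in the second state. This factor is a function of $(X_B,\Pi_{\le B},\partial B)$. Both claims follow from Bayes' rule.
\end{proof}

\subsection{Widths}
We need two geometric facts. Similar ones underlie the results of~\cite{ntz,nik15}. Write $d_r=d_r(W)$.

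\begin{lemma}\label{lem:levels}
We can write $W=\sum_r d_{r-1}O_rA_r$, where $r$ ranges over the powers of two up to $u$, the matrix $O_r$ has fewer than $2r$ columns, which are orthonormal, and the columns of $A_r$ have norm at most $1$.
\end{lemma}
\begin{proof}
Let $V_r$ be a subspace attaining $d_{r-1}$, and let $P_r$ be the orthogonal projection onto $V_1+V_2+V_4+\dots+V_r$. Then $P_1=0$, and $P_rW=W$ once $r>u$. So $W=\sum_r(P_{2r}-P_r)W$. The projection $P_{2r}-P_r$ has rank at most $\dim V_{2r}<2r$, and $\|(P_{2r}-P_r)w_j\|\le\|w_j-P_rw_j\|\le d_{r-1}$. Take for $O_r$ an orthonormal basis of its range.
\end{proof}

\begin{lemma}\label{lem:volume}
If $d_{r-1}>0$, there are a submatrix $W'$ of $r$ columns of $W$, an orthogonal projection $P$ on $\R^r$ of rank at least $r/2$, and a linear map $\Lambda$ into the range of $P$, such that $\Lambda W'=P$ and $\|\Lambda\|_{\mathrm{op}}\le\sqrt2/d_{r-1}$.
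\end{lemma}
\begin{proof}
Choose $r$ columns that span a parallelepiped of maximum volume. Each is at distance at least $d_{r-1}$ from the span of the other $r-1$, since otherwise an exchange would increase the volume. The diagonal entries of $(W'^{\top}W')^{-1}$ are the inverse squares of these distances, so its trace is at most $r/d_{r-1}^2$. Hence at least $r/2$ singular values of $W'$ are at least $d_{r-1}/\sqrt2$. Let $P$ project onto their right singular vectors, and let $\Lambda$ be $P$ times the pseudoinverse of $W'$.
\end{proof}

\subsection{Concentration Bounds}
Let $\omega=2\lceil\log(2u)\rceil$ and $\|Y\|_\star=(\E|Y|^\omega)^{1/\omega}$. For a random vector, $|Y|$ is read as the Euclidean norm, and then $\|Y\|_\star^2\le\sum_i\|Y_i\|_\star^2$. We have $\E\max_{j\in[u]}|Y_j|\le2\max_j\|Y_j\|_\star$. For independent scalar variables of mean zero, the Marcinkiewicz--Zygmund inequality gives
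\begin{equation}\label{eq:mz}
\Big\|\sum_iY_i\Big\|_\star^2\le O(\omega)\sum_i\|Y_i\|_\star^2.
\end{equation}
In the next two lemmas, $\mathcal K$ is a compact symmetric convex set, $\zeta$ is a standard Gaussian vector, and $\mathsf w(\mathcal K)=\E\sup_{z\in \mathcal K}\ip\zeta z$. If $\mathcal K$ is the symmetric convex hull of $u$ vectors of norm at most $b$, then $\mathsf w(\mathcal K)\le b\sqrt{2\ln(2u)}$.

\begin{lemma}[Vitale \cite{vitale}]\label{lem:vitale}
$\E\exp\sup_{z\in \mathcal K}\big(\ip\zeta z-\|z\|^2/2\big)\le\exp\mathsf w(\mathcal K)$.
\end{lemma}

\begin{lemma}[Liaw et al.\ \cite{lmpv}]\label{lem:jl}
Let $G$ have $\ell$ rows and independent $\mathcal N(0,1/\ell)$ entries. For every $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{z\in \mathcal K}\big|\|Gz\|-\|z\|\big|=O\Big(\big(\mathsf w(\mathcal K)+t\max_{z\in \mathcal K}\|z\|\big)/\sqrt\ell\Big).
\]
\end{lemma}

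\section{Frequency Estimation}\label{sec:freq}
We begin with the per-query error of frequency estimation, where both bounds have short proofs.

\subsection{A Basic Protocol}\label{sec:basic}
We combine the private count sketch of~\cite{hqyc,ccf} with the binary tree method~\cite{dnpr,css11}, and stop the tree at the level where a sketch fills the memory. A \emph{block} is a dyadic interval of $[n]$. Let $b_{\max}$ be the largest power of two that is at most $\min\{n,S/\eps\}$.

\paragraph{Algorithm on Each Party.}
For each block of length $b\le b_{\max}$, build a count sketch with $\lceil\eps b\rceil$ columns and an odd number $R=\Theta(\log (2n))$ of rows, using fresh, fully random public hash functions. When the block ends, add independent two-sided geometric noise of scale $2R\log(2n)/\eps$ to each counter, send the sketch, and erase it.

\paragraph{Privacy Guarantee.}
An item lies in at most $\log(2n)$ blocks. Replacing it changes each of their sketches by at most $2R$ in $\ell_1$ norm.

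\paragraph{Algorithm on Aggregator.}
Write $[1,t]$ as a disjoint union of $O(\eps n/S+\log(2n))$ blocks of length at most $b_{\max}$. For each party and each of these blocks, take the median of the row estimates, and add up the medians.

\paragraph{Accuracy.}
The error of a row is symmetric about zero. By the $\ell_1$ guarantee of the count sketch, it is $O(b/\lceil\eps b\rceil)+\tO(1/\eps)=\tO(1/\eps)$ with probability $0.9$. So the median is unbiased, and its error is $\tO(1/\eps)$ except with probability $n^{-4}$. The fourth moment of this error is $\tO(n^4)$, so its variance is $\tO(1/\eps^2)$ by Cauchy--Schwarz. The medians are independent, so their variances add.

\paragraph{Space/time.}
One sketch of at most $RS$ counters is active on each level. The amortized time per item is $\tO(1)$.

\begin{theorem}\label{thm:frequp}
Frequency estimation has an unbiased one-way $\eps$-MDP protocol with space $\tO(S)$ and per-query error $\tO(\sqrt k/\eps+\sqrt{N/(\eps S)})$.
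\end{theorem}

\subsection{A Lower Bound}
We treat intervals of a stream as separate parties by revealing the states between them. This device is familiar from space--communication trade-offs~\cite{hyz}. We then use their conditional independence, as in~\cite{css12}. The point is that revealing the states leaves most items of an interval hidden.

Cut the streams into $K$ intervals in total, each with $r\le u$ slots. Draw independent uniform bits $X_{B,j}$. Slot $j$ of interval $B$ holds item $j$ if $X_{B,j}=1$, and the dummy item otherwise. Consider the following \emph{guessing game}. An index $a=(B,j)$ is drawn uniformly, and a guesser who sees $a$, $\Pi$ and all other bits $X_{-a}$ must predict $X_a$.

\begin{lemma}\label{lem:guess}
Consider any protocol, private or not, with space $S$ and per-query error $\err$. The guesser who samples $X_a$ from its posterior is wrong with probability at most $S/r+\err/(g\sqrt K)$. If each interval is a whole stream, the term $S/r$ can be dropped.
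\end{lemma}
\begin{proof}
Let $Y$ consist of $\Pi$ and all the $\partial B$. The final count of item $j$ is $g\sum_BX_{B,j}$, and its estimate is a function of $Y$. By Lemma~\ref{lem:rect},
\[
\err^2\ge g^2\sum_B\E\,\Var[X_{B,j}\mid Y]\qquad\text{for every }j\in[r].
\]
The entropy of a bit with variance $v$ lies between $4v$ and $2\sqrt v$. By Jensen's inequality, the average of $H(X_a\mid Y)$ over $a$ is thus at most $2\err/(g\sqrt K)$. For each interval $B$,
\[
\sum_{a\in B}H(X_a\mid\Pi,X_{-a})\le H(X_B\mid\Pi)\le2S+H(X_B\mid\Pi,\partial B)\le2S+\sum_{a\in B}H(X_a\mid Y).
\]
The last step uses $H(X_B\mid\Pi,\partial B)=H(X_B\mid Y)$, again by Lemma~\ref{lem:rect}. The term $2S$ is not needed if $\partial B$ is constant. Finally, a posterior sample is wrong with probability twice the posterior variance, which is at most half the posterior entropy.
\end{proof}

Privacy makes the game hard. If a guesser errs with probabilities $\alpha_0$ and $\alpha_1$ on the two values of the bit, then $1-\alpha_0\le e\alpha_1+\delta'$ and $1-\alpha_1\le e\alpha_0+\delta'$. Therefore
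\begin{equation}\label{eq:guess}
\Pr[\text{the guess is wrong}]\ge\frac{1-\delta'}{1+e}.
\end{equation}

\begin{theorem}\label{thm:freqlow}
Let $\delta\le\eps/50$. Every $(\eps,\delta)$-MDP protocol for frequency estimation has per-query error $\err\ge\sqrt k/(8\eps)$. If it uses space $S\le u/8$, then also $\err=\Omega(\sqrt{N/(\eps S)})$.
\end{theorem}
\begin{proof}
The right side of \eqref{eq:guess} is at least $1/4$. Taking $r=1$ and $K=k$ in Lemma~\ref{lem:guess} gives the first bound, which is known~\cite{bno,css12}. It implies the second when $8S>\eps n$. Otherwise take $r=8S$ and $K=k\lfloor n/(gr)\rfloor\ge N/(2gr)$. Then
\begin{equation}\label{eq:gk}
g\sqrt K\ge\sqrt{N/(32\eps S)},
\end{equation}
and Lemma~\ref{lem:guess} gives $\err\ge g\sqrt K/8$.
\end{proof}

\section{Protocols for Arbitrary Workloads}\label{sec:upper}
The median of count sketch rows is special to frequencies. We now build a replacement that is unbiased and has small error in every direction.

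\subsection{Releasing a Linear Sketch}
We first need noise that gives pure privacy and is nearly as small as Gaussian noise in each direction. The construction below is a relative of the $K$-norm mechanism~\cite{ht}. It takes an envelope of shifted densities, a device also used for pure privacy by Fitzsimons~\cite{fitz}.

\begin{lemma}\label{lem:noise}
Let $Q\in\R^{\ell\times u}$ be public, with columns of norm at most $\Delta$, and let $x$ be the count vector of a block. With space $O(\ell\log(2n\ell))$, a party can release $Qx+Z$ with $\eps$-differential privacy, where $\E Z=0$ and $\|\ip Zv\|_\star=\tO(\Delta/\eps)\|v\|$ for all $v$.
\end{lemma}
\begin{proof}
First ignore the space bound. Let $\eta=\eps/2$ and $\tau=2\Delta\sqrt{2\ln(2u)}/\eta$, and let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$. Draw $Z$ with density proportional to
\[
f(z)=\sup_{x'\in\R^u}e^{-\eta\|x'\|_1}\varphi(z-Qx').
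\]
A shift by plus or minus a column of $Q$ changes $f$ by a factor of at most $e^\eta$. Replacing an item is two such shifts, which proves privacy.

We have $e^{-\eta\|x'\|_1}=\int_0^\infty\eta e^{-\eta t}\,\mathbf 1[\|x'\|_1\le t]\,dt$. So by Lemma~\ref{lem:vitale},
\[
\int f\le\int_0^\infty\eta e^{-\eta t}\,\E\exp\sup_{\|x'\|_1\le t}\Big(\frac{\ip\zeta{Qx'}}\tau-\frac{\|Qx'\|^2}{2\tau^2}\Big)dt
\le\int_0^\infty\eta e^{-\eta t/2}\,dt=2.
\]
The function $f$ is even and log-concave, and $f\ge\varphi$. Hence for a unit vector $v$, the variable $\ip Zv$ has an even log-concave density $\psi$ with $\psi(0)\ge1/(2\sqrt{2\pi}\tau)$. Its tail function is log-concave, with value $1/2$ and logarithmic derivative $-2\psi(0)$ at zero. This gives $\Pr[|\ip Zv|>t]\le e^{-t/(\sqrt{2\pi}\tau)}$, and the moment bound follows.

To meet the space bound, use public randomness to round each column of $Q$, without bias, to a grid of spacing $\Delta/(n\sqrt\ell)$. The rounded columns have norm at most $2\Delta$, and their running sum fits in the stated space. Add the noise defined by the rounded matrix, and round the result in the same way before sending it. The total rounding error has mean zero and norm at most $2\Delta$, so it can be absorbed into $Z$.
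\end{proof}

\subsection{Tracking a Sum of Short Vectors}
Let $A\in\R^{D\times u}$ have columns of norm at most $1$. Consider first one block of length $b$ with count vector $x$. We want to estimate $y=Ax$. One sketch gives a rough estimate, by the Johnson--Lindenstrauss mechanism of Nikolov~\cite{nik23}. That estimate is biased, and biases would add up across blocks. We remove the bias with a second sketch.

\paragraph{Algorithm on Each Party.}
Let $\ell=\lceil\eps b\rceil$. Let $G_1,G_2$ be fresh public $\ell\times D$ matrices with independent $\mathcal N(0,1/\ell)$ entries. Release $c_i=G_iy+Z_i$ for $i=1,2$, using Lemma~\ref{lem:noise} with $Q=G_iA$ and privacy parameter $\eps/2$.

\paragraph{Algorithm on Aggregator.}
Let $\mathcal K=\{Ax':\|x'\|_1\le b\}$. Find $y'\in \mathcal K$ minimizing $\|G_1y'-c_1\|$, and output
\[
\tilde y=y'+G_2^\top(c_2-G_2y').
\]

\paragraph{Accuracy.}
Let $\Delta_i$ be the largest column norm of $G_iA$, and let $v$ be a unit vector. By Gaussian tail bounds, $\|\Delta_1\|_\star$ and $\big\|\Delta_2\|G_2v\|\big\|_\star$ are $\tO(1)$. In particular, $\|Z_1\|_\star=\tO(\sqrt\ell/\eps)$. Since $y\in \mathcal K$, we have $\|G_1(y-y')\|\le2\|Z_1\|$. Lemma~\ref{lem:jl}, applied to $2\mathcal K$, now gives
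\[
\|y-y'\|_\star=\tO\big(\sqrt\ell/\eps+b/\sqrt\ell\big)=\tO(\sqrt\ell/\eps).
\]
Next,
\[
\ip{\tilde y-y}v=\big(\ip{G_2(y-y')}{G_2v}-\ip{y-y'}v\big)+\ip{Z_2}{G_2v}.
\]
Given $y'$, the first term is an average of $\ell$ independent centered products of Gaussians. By \eqref{eq:mz}, its conditional $\star$-norm is $\tO(\|y-y'\|/\sqrt\ell)$. Given $G_2$, the second term has mean zero and $\star$-norm $\tO(\Delta_2\|G_2v\|/\eps)$. We conclude that
\begin{equation}\label{eq:block}
\E\tilde y=y\qquad\text{and}\qquad\|\ip{\tilde y-y}v\|_\star=\tO(1/\eps).
\end{equation}

\paragraph{From Blocks to Streams.}
Run this procedure on every block of length at most $b_{\max}$, with $\eps/\log(2n)$ in place of $\eps$. Each sketch has at most $S$ rows, and the protocol is $\eps$-MDP by composition. As in Section~\ref{sec:basic}, the estimate at time $t$ is a sum of $\tO(k(1+\eps n/S))$ independent block estimates.

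If $D\le2S$, we also handle the longer blocks, by applying Lemma~\ref{lem:noise} directly with $Q=A$. Then $\tO(k)$ block estimates suffice. In both cases a block of length $b$ costs $\tO(b)$ bits of communication in expectation. From \eqref{eq:mz} and \eqref{eq:block} we obtain the following.

\begin{lemma}\label{lem:track}
There is a one-way $\eps$-MDP protocol with space $\tO(S)$ that gives an unbiased estimate $\tilde y$ of $y=Ax^{(t)}$ at every time $t$. For all unit vectors $v$,
\[
\|\ip{\tilde y-y}v\|_\star=\tO\Big(\sqrt k/\eps+\mathbf 1[D>2S]\sqrt{N/(\eps S)}\Big).
\]
\end{lemma}

\subsection{From Short Vectors to Workloads}

\paragraph{Per-query Error.}
Let $L$ attain the minimum in \eqref{eq:psi}. Then $\gamma_2(L)\le\gamma_2(W)+\gamma_2(W-L)\le2\gamma_2(W)$. Take optimal factorizations $L=RA$ and $W-L=R'A'$. We may assume that $A$ has at most $S$ rows: restricting the inner space to the row space of $R$, and then to the column space of $A$, increases no norm and leaves dimension $\rank(L)$. Track $Ax^{(t)}$ and $A'x^{(t)}$ by Lemma~\ref{lem:track}, each with half of the privacy budget. Multiply the estimates by $R$ and $R'$ and add them. The result is unbiased and has per-query error $\tO(\Psi(W,S))$.

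\paragraph{Total Error.}
Decompose $W$ by Lemma~\ref{lem:levels}, and divide the privacy budget evenly among the levels. On level $r$, track $y=A_rx^{(t)}$ by Lemma~\ref{lem:track}. The dimension is below $2r$, so the error of $\tilde y$ in each direction has $\star$-norm $\tO(\sigma_r)$. Following~\cite{ntz}, the aggregator replaces $\tilde y$ by its Euclidean projection $\bar y$ onto $\{A_rx':\|x'\|_1\le N\}$. This set is convex and contains $y$, so $\|\bar y-y\|^2\le\ip{\bar y-y}{\tilde y-y}$. Therefore
\[
\|\bar y-y\|^2\le\min\big\{\|\tilde y-y\|^2,\ 2N\|A_r^\top(\tilde y-y)\|_\infty\big\},
\]
which has expectation $\tO(\min\{r\sigma_r^2,N\sigma_r\})$. The final answer is the sum of $d_{r-1}O_r\bar y$ over the levels. It remains to check that
\begin{equation}\label{eq:compare}
d_{r-1}\min\{\sqrt r\,\sigma_r,\sqrt{N\sigma_r}\}\le3\,\Phi(W,S).
\end{equation}
This is immediate if $r\le N/\sigma_r$. Otherwise let $r'=\lceil N/\sigma_r\rceil\le r$. Since $\eps\ge1/n$, we have $\sigma_r\le2N$, and hence $r'\le3N/\sigma_r$. We claim that $\sigma_r\le3\sigma_{r'}$. The two are equal unless $r'\le S$. In that case $N/S\le\sigma_r$, so
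\[
\sigma_r\le\sigma_{r'}+\sqrt{\sigma_r/\eps}\le\sigma_{r'}+\sqrt{\sigma_r\sigma_{r'}},
\]
and the claim follows. Thus the term of \eqref{eq:phi} with index $r'$ is at least $d_{r-1}\sqrt{N\sigma_r}/3$, which proves \eqref{eq:compare}.

\begin{theorem}\label{thm:upper}
For every workload $W$ and every $S\ge1$, there are one-way $\eps$-MDP protocols with space $\tO(S)$ and $\tO(n)$ expected bits of communication per party that achieve
\begin{enumerate}
\item total error $\tO(\Phi(W,S))$;
\item per-query error $\tO(\Psi(W,S))$, with unbiased estimates.
\end{enumerate}
\end{theorem}

\paragraph{Sliding Windows.}
For windows of length $w\ge1/\eps$, use only blocks of length at most $w$. A window is a union of $O(w/b_{\max}+\log(2w))$ blocks of length at most $b_{\max}$, or of $O(\log(2w))$ unrestricted blocks. So the upper bounds hold with $w$ in place of $n$. The lower bounds apply to the first $w$ steps.

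\section{Lower Bounds for Arbitrary Workloads}\label{sec:lower}
Theorem~\ref{thm:freqlow} forces the noise level $\sqrt{N/(\eps S)}$ in only $O(S)$ directions. For a workload with $r\gg S$ significant directions, this falls short of $\Phi$ by a factor of up to $\sqrt{r/S}$. We close the gap by bounding what the transcript reveals about a random stream on $r$ items.

\subsection{The Posterior Mean of a Histogram}
Let all slots be independent. Suppose that one party has $h$ slots, where $h$ is a power of two. Each of them holds item $j\in[r]$ with probability $p_j\le\beta$, and the dummy item otherwise. Write $p=(p_1,\dots,p_r)$. For an interval $B$ of $|B|$ slots, let $z_B\in\mathbb N^r$ count the slots that hold each item. Let $z$ be this vector for the party's whole stream.

\begin{lemma}\label{lem:key}
If the protocol is $(\eps,\delta)$-MDP with space $S$, and $h\delta'\le\beta\le3$, then
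\[
\E\big\|\E[z\mid\Pi]-hp\big\|^2\le169\,\beta h\,\min\{h,\ S\log^2(2h)\}.
\]
\end{lemma}

When $\beta\approx1/r$, the first bound is about $h^2/r$ and uses only privacy. A space bound alone allows the value to be about $h$, since the party can forward its items. Together they give $\tO(hS/r)$.

\begin{proof}
For each dyadic interval $B$ of slots, define
\[
\mu_B=\E[z_B\mid\Pi,\partial B],\qquad f_B=\min\{\mu_B,\,6\beta|B|\},\qquad s_B=\mu_B-f_B,
\]
where the minimum is taken coordinatewise. We call $f_B$ the \emph{flat part} and $s_B$ the \emph{spiky part}. Both are nonnegative.

\medskip\noindent\emph{Step 1: the spiky part is small at every scale.} We claim that
\begin{equation}\label{eq:spike}
\E\|s_B\|_1\le8S.
\end{equation}
For a slot $a\in B$, let $q'_a$ be the distribution of its item given $\Pi$ and the earlier slots of $B$. Let $q_a$ be the distribution when $\partial B$ is given as well. By the chain rule, measuring in nats,
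\[
\sum_{a\in B}\E\,\mathrm{KL}(q_a\|q'_a)=I(X_B;\partial B\mid\Pi)\le2S.
\]
The function $\alpha\mapsto\alpha\ln(\alpha/\alpha')-\alpha+\alpha'$ is nonnegative and convex. Its tangent at $e\alpha'$ is $\alpha-(e-1)\alpha'$, so it is at least $(\alpha-2\alpha')_+$. Summing over items gives $\sum_j(q_{a,j}-2q'_{a,j})_+\le\mathrm{KL}(q_a\|q'_a)$. For $j\in[r]$ we also have
\[
(q_{a,j}-6\beta)_+\le(q_{a,j}-2q'_{a,j})_++2(q'_{a,j}-ep_j)_+.
\]
Applying Lemma~\ref{lem:post} to $q'_a$, we obtain
\[
\E\sum_{a\in B}\sum_{j\in[r]}(q_{a,j}-6\beta)_+\le2S+2h\delta'\le8S.
\]
Since $\mu_{B,j}=\sum_{a\in B}\E[q_{a,j}\mid\Pi,\partial B]$, Jensen's inequality yields \eqref{eq:spike}.

\medskip\noindent\emph{Step 2: adjacent flat parts are nearly orthogonal.}
Let $\phi_B=(\E\|f_B-|B|p\|^2)^{1/2}$. Let $B_1$ and $B_2$ be the first and second halves of $B$, and abbreviate their subscripts to $1$ and $2$. Put $\mathcal H=(\Pi_{\le B_1},\partial B_1)$. By Lemma~\ref{lem:rect},
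\begin{equation}\label{eq:halves}
\mu_i=\E[z_i\mid\Pi,\partial B_1,\partial B_2]\qquad(i=1,2),
\end{equation}
and $\mu_1$, hence also $f_1$, is a function of $\mathcal H$. The items of $B_2$ arrive after $\mathcal H$ is determined, so they are independent of it. By \eqref{eq:halves}, $\E[\mu_2\mid\mathcal H]=|B_2|p$.

Let $\nu=\E[s_2\mid\mathcal H]$. Then $0\le\nu\le|B_2|p$ coordinatewise, so \eqref{eq:spike} gives $\E\|\nu\|^2\le4\beta|B|S$. Now write
\[
f_1+f_2-|B|p=\big(f_1-|B_1|p\big)+\big(f_2-\E[f_2\mid\mathcal H]\big)-\nu.
\]
The two bracketed terms are orthogonal in $L^2$, and the second has norm at most $\phi_2$. Hence
\begin{equation}\label{eq:orth}
\big(\E\|f_1+f_2-|B|p\|^2\big)^{1/2}\le\sqrt{\phi_1^2+\phi_2^2}+2\sqrt{\beta|B|S}.
\end{equation}

\medskip\noindent\emph{Step 3: forgetting the middle state.}
Let $\bar f$ and $\bar s$ be the conditional expectations of $f_1+f_2$ and $s_1+s_2$ given $(\Pi,\partial B)$. By \eqref{eq:halves}, $\mu_B=\bar f+\bar s$. Since $\bar f\le6\beta|B|$ and $\bar s\ge0$,
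\[
0\le f_B-\bar f\le\min\{\bar s,\,6\beta|B|\}.
\]
So $\E\|f_B-\bar f\|^2\le6\beta|B|\,\E\|\bar s\|_1\le96\beta|B|S$. Conditional expectation contracts $L^2$, so \eqref{eq:orth} also holds with $\bar f$ in place of $f_1+f_2$. Therefore
\[
\phi_B\le\sqrt{\phi_1^2+\phi_2^2}+12\sqrt{\beta|B|S}.
\]
For a single slot, $f_B-p$ has $\ell_\infty$ norm at most $6\beta$ and $\ell_1$ norm at most $2$, so $\phi_B^2\le12\beta$. By induction,
\[
\phi_B\le12\log(2|B|)\sqrt{\beta|B|S}.
\]

\medskip\noindent\emph{Step 4: the whole stream.}
Now let $B$ be the whole stream. Then $\partial B$ is constant and $\mu_B=\E[z\mid\Pi]$. Lemma~\ref{lem:post}, applied to each slot with $Y=\Pi$, gives $\E\|s_B\|_1\le h\delta'\le\beta$. Since $\|s_B\|_\infty\le h$, we get $\E\|s_B\|^2\le\beta h$. Together with the bound on $\phi_B$, this proves the second bound in the lemma. For the first,
\[
\E\|\mu_B-hp\|^2\le\E\ip{\mu_B}{f_B+s_B}\le6\beta h^2+\beta h.\qedhere
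\]
\end{proof}

\subsection{Total Error}
We convert Lemma~\ref{lem:key} into an error bound with a van Trees argument~\cite{gl}, a standard tool in distributed estimation~\cite{bho}. Our target is the empirical count rather than a population parameter, so we give the argument in full.

Consider a protocol with space $S$, total error $\err$, and $\delta\le1/(50N^2)$. Fix $r\le N$ with $d_{r-1}>0$. Take $W'$, $P$ and $\Lambda$ from Lemma~\ref{lem:volume}, and rename the chosen items $1,\dots,r$.

\paragraph{The Hard Input.}
Draw $\theta\in[-1,1]^r$ from the density $\rho(\theta)=\prod_j\cos^2(\pi\theta_j/2)$. It vanishes on the boundary and satisfies $\E\|\nabla\ln\rho\|^2=\pi^2r$. Give each party $h$ slots, where $h$ is a power of two with $gh\le n$, and let $M=kh$. Given $\theta$, the slots are independent. Each holds item $j\in[r]$ with probability
\[
p_j=\frac{e^{\theta_j}}{r+\sum_{l}e^{\theta_l}}\in\Big[\frac1{e(1+e)r},\ \frac er\Big],
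\]
and the dummy item with the remaining probability $p_0\ge1/(1+e)$. Let $z_i$ be the slot counts of party $i$, and now let $z=\sum_iz_i$. The true answer at time $n$ is $gW'z$.

By Cauchy--Schwarz, the covariance of one slot satisfies $\diag(p)-pp^\top\succeq p_0\diag(p)\succeq I/(38r)$. Hence
\begin{equation}\label{eq:prior}
\E\|P(z-Mp)\|^2\ge M/76.
\end{equation}

\paragraph{What the Transcript Reveals.}
Write $z-Mp=\mu+\xi$, where $\mu=\E[z\mid\Pi,\theta]-Mp$, and put $T=\E\|\mu\|^2$. We have $\mu=\sum_i\mu_i$ with $\mu_i=\E[z_i\mid\Pi,\theta]-hp$. By Lemma~\ref{lem:rect}, the $z_i$ are independent given $(\Pi,\theta)$. So for $i\ne i'$,
\[
\E\ip{\mu_i}{\mu_{i'}}=\E\ip{z_i-hp}{z_{i'}-hp}=0.
\]
Lemma~\ref{lem:key} applies for each $\theta$ with $\beta=e/r$, because $h\delta'\le en\delta\le e/N\le e/r$. Thus, for an absolute constant $C\ge1$,
\begin{equation}\label{eq:T}
T\le\frac M{152}\cdot\frac{C\lambda}r,\qquad\text{where }\lambda=\min\{h,\ S\log^2(2n)\}.
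\end{equation}

\paragraph{What Accuracy Requires.}
Let $F=Pz-\Lambda\hat y^{(n)}/g$. It is a function of the input $X$ and the transcript, and $\E\|F\|^2\le2\err^2/(gd_{r-1})^2$.

The gradient in $\theta$ of $\ln(\rho(\theta)\Pr[X\mid\theta])$ is $\nabla\ln\rho+z-Mp$. Since $\rho$ vanishes on the boundary, this gradient has mean zero given $X$. It also has mean zero given $(X,\Pi)$, because $\Pi$ depends on $\theta$ only through $X$. Hence
\[
\E\ip F{\xi+\mu+\nabla\ln\rho}=0.
\]
The vector $F-P\xi$ is a function of $(\Pi,\theta)$, and $\E[\xi\mid\Pi,\theta]=0$. So by \eqref{eq:prior},
\[
\E\ip F\xi=\E\|P\xi\|^2=\E\|P(z-Mp)\|^2-\E\|P\mu\|^2\ge M/76-T.
\]
Also $\E[\mu\mid\theta]=0$, so $\E\|\mu+\nabla\ln\rho\|^2=T+\pi^2r$. By Cauchy--Schwarz,
\[
\frac M{76}-T\le\frac{\sqrt2\,\err}{g\,d_{r-1}}\sqrt{T+\pi^2r}.
\]
Combining this with \eqref{eq:T}, we find that
\begin{equation}\label{eq:master}
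r\ge C\lambda\quad\Longrightarrow\quad
\err=\Omega\Big(d_{r-1}\min\big\{g\sqrt{rM/\lambda},\ gM/\sqrt r\big\}\Big).
\end{equation}

\begin{theorem}\label{thm:total}
Let $\delta\le1/(50N^2)$. For every workload $W$, every $(\eps,\delta)$-MDP protocol with space $S$ has total error $\Omega(\Phi(W,S'))$, where $S'=\lceil CS\log^2(2n)\rceil$.
\end{theorem}
\begin{proof}
Since $\sigma_r\ge1$, the terms of \eqref{eq:phi} with $r\ge N$ equal $d_{r-1}N/\sqrt r$ and do not increase with $r$. So it suffices to consider $r\le N$. We may also treat the two summands of $\sigma_r$ separately. Let $h_0$ be the largest power of two with $gh_0\le n$, so that $gkh_0\ge N/2$.

\emph{The space term.} If $r>S'$, take $h=h_0$. Then $r\ge C\lambda$ and $\lambda\le S'$, and \eqref{eq:master} gives
\[
\err=\Omega\Big(d_{r-1}\min\big\{\sqrt{rN/(\eps S')},\ N/\sqrt r\big\}\Big).
\]

\emph{The privacy term.} If $r\ge C$, let $h$ be the largest power of two that is at most $\min\{h_0,r/C\}$. As $\lambda\le h$, we have $r\ge C\lambda$ and $g\sqrt{rM/\lambda}\ge g\sqrt{rk}$. The quantity $gM/\sqrt r$ is at least $N/(2\sqrt r)$ if $h=h_0$, and at least $gk\sqrt r/(2C)$ otherwise. So \eqref{eq:master} gives
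\[
\err=\Omega\Big(d_{r-1}\min\big\{\sqrt{rk}/\eps,\ N/\sqrt r\big\}\Big).
\]
If $r<C$, use only the dummy item and an item whose column has the largest norm $d_0$. The protocol then estimates the frequency of this item with error at most $\err/d_0$. Theorem~\ref{thm:freqlow} gives $\err\ge d_0\sqrt k/(8\eps)$, which implies the same bound.
\end{proof}

\subsection{Per-query Error}
A per-query guarantee bounds the total error on every subset of the queries. The next lemma turns the resulting bounds on widths into one low-rank approximation. Let $W_J$ be the submatrix of $W$ with row set $J$.

\begin{lemma}\label{lem:rigid}
Let $s\ge0$. Suppose that $\sqrt r\,d_{r-1}(W_J)\le\Gamma\sqrt{|J|}$ for all $J$ and all $r>s$. Then there is a matrix $L$ of rank at most $4s\log(2m)$ with $\gamma_2(W-L)=\tO(\Gamma)$.
\end{lemma}
\begin{proof}
Start with $J=[m]$, and decompose $W_J$ by Lemma~\ref{lem:levels} into at most $\log(2u)$ levels. The levels with $r\le s$ have total rank at most $4s$.

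On a level $r>s$, the squared row norms of $O_r$ sum to less than $2r$. Call a row \emph{good} if on each such level its squared norm is at most $4r\log(2u)/|J|$. By Markov's inequality, at least half of the rows are good. Restricted to the good rows, each level $r>s$ has $\gamma_2$ norm at most
\[
d_{r-1}(W_J)\sqrt{4r\log(2u)/|J|}\le2\Gamma\sqrt{\log(2u)}.
\]
So on the good rows, $W$ is a matrix of rank at most $4s$ plus a matrix of $\gamma_2$ norm $\tO(\Gamma)$. Remove these rows from $J$ and repeat. After at most $\log(2m)$ rounds no row is left. Pad all the pieces with zero rows and add them up. Rank and $\gamma_2$ are both subadditive.
\end{proof}

\begin{theorem}\label{thm:query}
Consider an $(\eps,\delta)$-MDP protocol for $W$ with space $S$. Suppose that either
\begin{enumerate}
\item $N\ge4\rank(W)^2/\eps^2$ and $\delta\le1/(50N^2)$; or
\item the protocol is unbiased and $\delta=0$.
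\end{enumerate}
Then its per-query error is $\tilde\Omega(\Psi(W,S''))$, where $S''=O(S\log^2(2n)\log(2m))$.
\end{theorem}
\begin{proof}
Let $\err$ be the per-query error, and define $\sigma_r$ with $S'$ in place of $S$. For each $J$, the protocol answers $W_J$ with total error at most $\err\sqrt{|J|}$.

In the first case, $\sigma_r\le2\sqrt N/\eps$ implies $r\sigma_r\le N$ for all $r\le\rank(W)$. For larger $r$ we have $d_{r-1}(W_J)=0$. So Theorem~\ref{thm:total} gives
\[
\sqrt r\,d_{r-1}(W_J)=O\big(\err\sqrt{|J|}/\sigma_r\big)\qquad\text{for all $J$ and $r$}.
\]
Lemma~\ref{lem:rigid} with $s=0$ shows that $\gamma_2(W)\sqrt k/\eps=\tO(\err)$. With $s=S'$ and $S''=\lceil4S'\log(2m)\rceil$, it shows that $\gamma_2^{(S'')}(W)\sqrt{N/(\eps S')}=\tO(\err)$.

In the second case, run $c$ independent copies of the protocol on $c$ disjoint groups of $k$ parties, and add the answers. Privacy and space are unchanged, and the per-query error is at most $\sqrt c\,\err$. For large $c$ the first case applies. Its hidden factors do not depend on the number of parties, and $\Psi$ also grows by the factor $\sqrt c$.
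\end{proof}

\section{Computationally Bounded Adversaries}
In this section $n$ is the security parameter. The other parameters are efficiently computable from $n$, with $k,u\le n^{O(1)}$, and protocols run in time $n^{O(1)}$. A protocol is \emph{computationally $\eps$-MDP} if the privacy inequality holds, with negligible $\delta$, for all events decided by polynomial-size circuits~\cite{mprv}. One-way functions are also taken against polynomial-size circuits.

\begin{theorem}\label{thm:owf}
For frequency estimation, the following hold.
\begin{enumerate}
\item If one-way functions exist, then for every constant $\alpha>0$ there is a one-way computationally $\eps$-MDP protocol with space $O(n^\alpha)$ and per-query error $O(\sqrt k\log^{1.5}n/\eps)$.
\item Suppose that a computationally $\eps$-MDP protocol has space $S\le\min\{u,\eps n\}/8$ and per-query error at most $\frac1{100}\sqrt{N/(\eps S)}$ for all large $n$. Then infinitely-often one-way functions exist.
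\end{enumerate}
\end{theorem}
\begin{proof}
(1) We use masks that cancel in the sum, as in secure aggregation~\cite{scrcs}, but across time instead of across parties. Each party stores only an $O(n^\alpha)$-bit key for a pseudorandom function~\cite{hill,ggm}. All arithmetic is modulo a power of two between $n^3$ and $2n^3$.

For each block $B=[t_1,t_2]$, define masks $\kappa_{B,t}$ with $u$ coordinates as follows. The mask $\kappa_{B,t_1-1}$ is zero. For $t_1\le t<t_2$, it is computed from the key and $(B,t)$. The last mask $\kappa_{B,t_2}$ is fresh two-sided geometric noise of scale $2\log(2n)/\eps$, sampled up to negligible statistical error. At step $t\in B$, the party sends the count vector of its current item plus $\kappa_{B,t}-\kappa_{B,t-1}$.

The messages of $B$ add up to its noisy histogram, and wrap-around has negligible probability. The aggregator therefore obtains the output of the binary tree mechanism, which has the stated error. If the intermediate masks were truly random, the messages of $B$ would be uniform subject to their sum. They would then be a post-processing of that $\eps$-private mechanism. Pseudorandomness completes the proof.

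(2) Play the guessing game with the parameters of \eqref{eq:gk}. By Lemma~\ref{lem:guess}, which does not assume privacy, a posterior sample is wrong with probability at most $1/8+\sqrt{32}/100<0.19$. The map from $a$, $X$ and all coins of the protocol to $(a,X_{-a},\Pi)$ is computable in polynomial time.

Suppose that infinitely-often one-way functions do not exist. By Impagliazzo and Luby~\cite{il}, every polynomial-time map then has an efficient inverter that, for all large $n$, given the image of a random input, samples a uniform preimage up to overall statistical distance $0.01$. This gives an efficient guesser that is wrong with probability at most $0.2$. However, the derivation of \eqref{eq:guess} applies to efficient guessers under computational privacy, with $\delta'$ negligible. It gives error at least $1/(1+e)-o(1)>0.26$, a contradiction.
\end{proof}

\end{document}
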